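# Parametric Empirical Bayes Model Selection – Minimax Regret to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukhopadhyay and Ghosh (2003) showed that, for nested orthogonal models with a normal prior, the Bayes rule and AIC have prediction risk asymptotic to that of an oracle. We determine, up to a bounded error, the smallest worst case difference from the oracle when the prior variance and the true dimension $q$ are unknown. With least squares estimates it is $\kappa\sqrt q$, where $\kappa\approx0.481$, and AIC is asymptotically worse by a factor of more than 1.5. With shrinkage estimates it is an explicit function of the number $p$ of models, with leading term $4\log\log p$. Two simple selection rules attain these values.

## 1 Introduction

This paper builds on Mukhopadhyay and Ghosh (2003), cited below as [14], who study nested models in the Parametric Empirical Bayes (PEB) setting of George and Foster (2000). The first $q$ of $p$ coefficients are drawn from $N(0,c)$ and the others vanish. The main result of [14], their Theorem 5.3, concerns selection followed by least squares. It says that for known $c$ the posterior risk of the Bayes rule, divided by that of an oracle, tends to one as $q\to\infty$.

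The same conclusion is reached there for AIC, and for unknown $c$ when a consistent estimate is available. Such an estimate is constructed assuming that $q/p$ stays away from zero and that $c$ has a known upper bound. A parallel result is stated for shrinkage estimates.

A ratio tending to one cannot rank the rules that achieve it. We therefore study the expected difference from the oracle, which we call the regret. For both oracles of [14] we find the minimax regret with an error bounded by an absolute constant. No condition is placed on $c$ or on $q/p$.

Several upper bounds follow from general oracle inequalities. Kneip (1994) gives a regret of order $\sqrt q$ for AIC. For averages over an ordered family of smoothers, Chernousova, Golubev and Krymova (2013) obtain a logarithmic remainder, and Bellec and Yang (2019) a bounded one. Shrinkage within $p$ nested models forms a union of $p$ ordered families, for which Bellec and Yang give $O(\log p)$. Ma, Foster and Stine (2015) bound the regret by $4\sqrt{2p}$ for all decreasing sequences of prior variances. These results hold in wider settings than ours, but do not identify the minimax regret here.

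Iterated logarithms are known in change point problems. Gao, Han and Zhang (2020) find that rate for estimating a mean with one jump, Verzelen et al. (2023) find the leading constant for detecting the jump, and Moen (2024) finds the rate for detecting a change in variance. We know of no earlier evaluation of even the leading constant for either regret considered here.

Section 2 describes the oracles and our two rules. Section 3 treats least squares estimates and shows that AIC is not minimax. Sections 4 and 5 give matching upper and lower bounds for shrinkage estimates, and Section 6 discusses the results.

## 2 The PEB Model, Oracles and Selection Rules

In [14] there are $r$ replicates of each observation, with known variance $\sigma^2$. We pass to the means and multiply them by $\sqrt r/\sigma$. Thus our $c$ is their $rc$, and loss is measured in units of $\sigma^2/r$. The model becomes

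$$Y_i=\beta_i+\epsilon_i,\qquad 1\le i\le p,$$

with i.i.d. $N(0,1)$ errors. Independently of the errors, $\beta_1,\dots,\beta_q$ are i.i.d. $N(0,c)$, and $\beta_i=0$ for $i>q$. Both $q\in\{1,\dots,p\}$ and $c>0$ are unknown. Put

$$w=\frac c{1+c},\qquad \gamma=2w-1=\frac{c-1}{c+1},\qquad S_k=\sum_{i\le k}Y_i^2,$$

and let $Y^{(k)}=(Y_1,\dots,Y_k,0,\dots,0)$. Given $q$ and $c$, the posterior mean of $\beta$ is $\beta^*=wY^{(q)}$. Under squared error loss an estimate $\hat\beta$ has posterior risk

$$qw+\|\hat\beta-\beta^*\|^2. \tag{1}$$

**Least squares estimates.** Let $A(k)$ be the value of (1) at $\hat\beta=Y^{(k)}$, for $0\le k\le p$. The first oracle of [14] is $\min_kA(k)$, apart from a factor $1/q$; as they permit, we include the empty model. Expanding (1) gives

$$\Delta(k):=A(k)-\min_jA(j)=\gamma_+S_q-\gamma S_{k\wedge q}+(S_k-S_q)_+ . \tag{2}$$

The regret of a selection rule $\hat k$ is $E\Delta(\hat k)$.

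*Rule I.* Let $\tilde q$ maximize $S_k-\frac32k$ over $0\le k\le p$. Select $\hat q=\tilde q$ if $S_{\tilde q}>2\tilde q$, and $\hat q=0$ otherwise.

AIC maximizes $S_k-2k$. Rule I uses a lighter penalty to locate the model, and uses AIC only to compare that model with the empty one.

**Shrinkage estimates.** The second oracle of [14] uses $\beta^*$ and has risk $qw$. The regret of an arbitrary estimate is

$$R(\hat\beta;q,c)=E\|\hat\beta-\beta^*\|^2 .$$

Write $\ell_k=\log\log(k+15)$, which exceeds one, and define

$$x_k=\frac{S_k-k}{\sqrt{S_k}},\qquad z_k=\min\{4\ell_k+12\log\ell_k,\ 4\ell_p+6\log\ell_p\}^{1/2}. \tag{3}$$

*Rule II.* Let $\mathcal K=\{1\le k\le p:x_k>z_k\}$. If $\mathcal K$ is empty, take $\hat\beta=0$. Otherwise let $\hat k$ maximize $x_k$ over $\mathcal K$, and take $\hat\beta=(1-\hat k/S_{\hat k})Y^{(\hat k)}$.

The factor $1-k/S_k$ is $w$ evaluated at the conditional maximum likelihood estimate of $c$ used in [8] and [14].

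Throughout, $C$ denotes an absolute constant whose value may change, and the constants in $O(\cdot)$ and $\asymp$ are absolute. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use Chernoff bounds for $\chi^2_k$, and the nonuniform Berry–Esseen bound (Petrov, 1975)

$$\left|P\{\chi^2_k\le k+x\sqrt{2k}\}-\Phi(x)\right|\le Ck^{-1/2}(1+|x|)^{-3}. \tag{4}$$

## 3 Least Squares Estimates and the Performance of AIC

Let

$$\kappa=2\sqrt2\,\max_{h>0}h\Phi(-h)\approx0.481 .$$

The maximum here is the familiar minimax regret for a choice between two actions in a normal shift problem; see Hirano and Porter (2009). We show that the choice among all $p+1$ models costs only a bounded amount more than a single such choice.

**Theorem 3.1.** *For all $q\le p$ and $c>0$, Rule I satisfies*

$$E\Delta(\hat q)\le2q|\gamma|\,\Phi\big(-|\gamma|\sqrt{q/2}\big)+C\le\kappa\sqrt q+C. \tag{5}$$

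*Every selection rule $\hat k$, even one that knows $q$, satisfies*

$$\sup_{c>0}E\Delta(\hat k)\ge\kappa\sqrt q-C .$$

The proof uses the cost of misjudging the sign of $\gamma$ from $k\le q$ coordinates, namely

$$g_k=|\gamma|\,E\big[S_k1\{\gamma(S_k-2k)\le0\}\big].$$

**Proposition 3.1.** *For $1\le k\le q$ and $t\ge0$,*

(a) $\big|g_k-2k|\gamma|\Phi(-|\gamma|\sqrt{k/2})\big|\le C$;

(b) $|\gamma|\,E\big[S_q1\{|S_q-2q|\le t\}\big]\le4t$.

**Proof of Theorem 3.1.** By (a), the upper bound follows if $E\Delta(\hat q)\le g_q+C$.

Let $D$ be the largest $j\in\{0,\dots,p-q\}$ with $S_{q+j}-S_q\ge3j/2$, and put $V=S_{q+D}-S_q$. Then $\tilde q\le q+D$, $D\le V$, and $V$ is independent of $S_q$. Also

$$EV^2\le\sum_{j\ge1}E\big[(\chi_j^2)^21\{\chi^2_j\ge3j/2\}\big]\le C .$$

For $1\le j\le q$, the event $\tilde q=q-j$ implies $B_j=\{S_q-S_{q-j}\le3j/2\}$. If $c\ge3/4$, then

$$P(B_j)\le P(\chi^2_j\le6j/7)\le e^{-aj}$$

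for an absolute $a>0$. In that case $V'=(S_q-S_{\tilde q})_+$ also has second moment at most $C$. We now distinguish three ranges of $c$.

*Case $c\le3/4$.* By (2), $\Delta(\hat q)\le S_{\hat q}$. Since $S_k$ is stochastically smaller than $\frac74\chi^2_k$,

$$ES_{\hat q}^2\le\sum_{k\ge1}E\big[S_k^21\{S_k>2k\}\big]\le C. \tag{6}$$

*Case $c\ge1$.* If $\hat q=0$, then

$$S_q-\tfrac32q\le S_{\tilde q}-\tfrac32\tilde q\le\tilde q/2\le(q+D)/2,$$

so that $S_q\le2q+V$. Hence

$$\Delta(\hat q)\le V+V'+\gamma S_q1\{S_q\le2q+V\}. \tag{7}$$

Condition on $V$ and use (b). The last term has expectation at most $g_q+4EV$.

*Case $3/4<c<1$.* Here $\Delta(\hat q)\le V+|\gamma|S_q1\{\hat q>0\}$. The event $S_q>2q-V$ contributes at most $g_q+4EV$ to the expectation of the last term, and this event contains $\{\hat q\ge q\}$. On the rest of $\{\hat q>0\}$ we have $S_q\le2q$, and for some $1\le j<q$ the two independent events

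$$B_j\qquad\text{and}\qquad\{2(q-j)<S_{q-j}\le2q\}$$

both occur.

A unimodal density is at most $1/d$ at distance $d$ from its mode. The mode of $S_{q-j}$ is below $(1+c)(q-j)$, so the second event has probability at most $2j/\{(1-c)(q-j)\}$. As $|\gamma|\le1-c$ and $q/(q-j)\le j+1$, the remaining contribution is at most $4\sum_jj(j+1)e^{-aj}\le C$. This proves (5).

For the lower bound we may take $q$ large. Let $h_0$ maximize $h\Phi(-h)$, put $\eta=h_0\sqrt{2/q}$, and let $E_\pm$ refer to $\gamma=\pm\eta$. Put $\psi=S_{\hat k\wedge q}/S_q\in[0,1]$. By (2), $\Delta(\hat k)$ is at least $\eta(1-\psi)S_q$ when $\gamma=\eta$, and at least $\eta\psi S_q$ when $\gamma=-\eta$. Since $E_\pm|S_q-2q|\le C\sqrt q$,

$$E_+\Delta(\hat k)+E_-\Delta(\hat k)\ge2q\eta\{E_+(1-\psi)+E_-\psi\}-C .$$

The sum in braces is smallest for the likelihood ratio test, which compares $S_q$ with

$$\frac q\eta\log\frac{1+\eta}{1-\eta}=2q+O(1).$$

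By (4), each error probability of that test is $\Phi(-h_0)+O(q^{-1/2})$. So the larger of the two regrets is at least $2q\eta\Phi(-h_0)-C=\kappa\sqrt q-C$. ∎

**Proof of Proposition 3.1.** Assume $\gamma\ne0$. Put

$$h=|\gamma|\sqrt{k/2},\qquad W=\operatorname{sgn}(\gamma)\,\frac{k-S_k/(1+c)}{\sqrt{2k}}.$$

Then $EW^2=1$, and the event in the definition of $g_k$ is $\{W\ge h\}$. On this event $|S_k-2k|=(1+c)\sqrt{2k}\,(W-h)$.

Replace the factor $S_k$ in $g_k$ by $2k$. Since $(W-h)_+\le W^2/(4h)$, the change is at most $(1+c)/2$, which suffices for $c\le3$. For $c>3$ we have $h^2\ge k/8$, and $S_k\le2k$ on the event. The change is then at most $2kP(W\ge h)\le16$. Finally, by (4),

$$2k|\gamma|\,|P(W\ge h)-\Phi(-h)|\le Ch(1+h)^{-3}\le C .$$

This proves (a).

The left side of (b) equals $\delta P(|X-2q|\le t)$, where $\delta=|c-1|q$ and $X\sim(1+c)\chi^2_{q+2}$. The mode of $X$ is at distance $\delta$ from $2q$. If $t\le\delta/2$, the density of $X$ is at most $2/\delta$ on the interval, which gives (b). If $t>\delta/2$, (b) is trivial. ∎

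We turn to AIC. Let

$$\kappa_A=2\sqrt2\,\max_{h>0}\ h\int_0^1\Phi(-h\sqrt s)\,ds\approx0.749 .$$

The inequality $\kappa_A>\kappa$ is immediate from the definitions. Numerically the ratio is about 1.56.

**Theorem 3.2.** *Let $k_A$ maximize $S_k-2k$ over $0\le k\le p$. If $p=q$, then $E\Delta(k_A)=\sum_{k\le q}g_k/k$ and*

$$\sup_cE\Delta(k_A)=\kappa_A\sqrt q+O(\log(q+1)).$$

*For every $p\ge q$ the supremum is at least $\kappa_A\sqrt q-C\log(q+1)$.*

**Proof.** If $p=q$, then $S_k-2k$ is a random walk with i.i.d. continuous increments. The identities of Sparre Andersen and Kac for the position and value of its maximum (Feller, 1971, Section XII.8; Spitzer, 1956) give

$$Ek_A=\sum_{k\le q}P(S_k>2k),\qquad E(S_{k_A}-2k_A)=\sum_{k\le q}k^{-1}E(S_k-2k)_+ .$$

Hence $ES_{k_A}=\sum_kk^{-1}E[S_k1\{S_k>2k\}]$. Also $ES_q=\sum_kk^{-1}ES_k$. Substituting in (2) gives the exact formula.

By Proposition 3.1(a) and comparison of a monotone sum with an integral,

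$$E\Delta(k_A)=2\sqrt{2q}\;h\int_0^1\Phi(-h\sqrt s)\,ds+O(\log(q+1)),\qquad h=|\gamma|\sqrt{q/2}.$$

For large $q$ the maximizing $h$ is attained at some $c<1$. For such $c$ the function $\Delta$ is nondecreasing, and enlarging $p$ cannot decrease $k_A$. This gives the last assertion. ∎

**Remark 3.1.** Rule I also has the property in Theorem 5.3 of [14], without knowing or estimating $c$. For fixed $c$ and any $p=p(q)\ge q$,

$$A(\hat q)/\min_kA(k)\to1\quad\text{a.s. as }q\to\infty .$$

Indeed, the denominator is at least $qw$. For $c<1$, (6) holds with a constant depending on $c$. For $c\ge1$ use (7), whose last term vanishes if $c=1$ and is nonzero with probability at most $C(c)q^{-2}$ if $c>1$. In all cases $\sum_qP\{\Delta(\hat q)>\varepsilon q\}<\infty$, and the Borel–Cantelli lemma applies. By (5), the expected ratio is at most $1+C(c)/q$.

## 4 Regret with Shrinkage Estimates

Define

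$$\Psi(b)=2\max_{\theta>0}\theta^2\Phi(b-\theta),\qquad b_n=(2\ell_n+3\log\ell_n)^{1/2}.$$

The function $\Psi$ is increasing. Write the maximizer as $\theta=b-t$. It satisfies $t+2\Phi(t)/\varphi(t)=b$, and the left side is increasing in $t$. So as $b\to\infty$,

$$\theta\sim b,\qquad\varphi(t)\sim2/b,\qquad t^2=2\log b+O(1). \tag{8}$$

Since $\Phi(-t)\le\varphi(t)/t$, we get $\Psi(b)=2b^2-4bt+O(b/t)$. In particular, if $b^2=2\ell+O(\log\ell)$ and $\ell\to\infty$, then

$$\Psi(b)=4\ell-4\sqrt{2\ell\log\ell}+o(\sqrt\ell). \tag{9}$$

A second term of this shape occurs for sparse normal means in Johnstone (1994).

**Theorem 4.1.** *For all $q\le p$ and $c>0$, Rule II satisfies*

$$R(\hat\beta;q,c)\le qc^2\,\Phi\Big(\frac{z_q-c\sqrt q}{\sqrt2}\Big)+C\le\Psi(z_q/\sqrt2)+C\le\Psi(b_p)+C. \tag{10}$$

We first fix notation. The variables $\chi_i=(1-w1\{i\le q\})Y_i^2$ are i.i.d. $\chi^2_1$. Put

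$$T_k=\sum_{i\le k}\chi_i,\qquad N_k=T_k-k,\qquad\zeta_k=\frac{N_k}{\sqrt{S_k}},$$

$$y=w\sqrt{S_q},\qquad\rho_k=\sqrt{S_{k\wedge q}/S_{k\vee q}} .$$

Thus $y=\|\beta^*\|$, and $\rho_k$ is the cosine of the angle between $Y^{(k)}$ and $\beta^*$. From $S_k-k=wS_{k\wedge q}+N_k$ we obtain

$$x_k=y\rho_k+\zeta_k,\qquad\big\|(1-k/S_k)Y^{(k)}-\beta^*\big\|^2=\zeta_k^2+y^2(1-\rho_k^2). \tag{11}$$

The maximal inequalities needed for the theorem are collected in one statement.

**Proposition 4.1.** *There is a random variable $H\ge\max\{1,|N_q|/\sqrt q\}$, with $EH\le C$, such that for every $k$ with $S_k>k$:*

(a) *if $\zeta_k>z_k-1/z_k$, then $\zeta_k^2\le H$;*

(b) $\zeta_k^2\le H+24\log(1/\rho_k)$;

(c) $w(N_k-N_q)\le H+w^2|S_k-S_q|/16$;

(d) $z_q\le z_k+H+8\log(1/\rho_k)$.

**Proof of Theorem 4.1.** The main step is the pathwise inequality

$$\|\hat\beta-\beta^*\|^2\le CH+y^21\{x_q\le z_q\}. \tag{12}$$

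Let $k\in\mathcal K$, so that $S_k>k$. If $y\rho_k\le1/z_k$, then (11) and (a) give $\zeta_k^2\le H$. Otherwise $1/\rho_k<yz_k\le(y+|\zeta_k|)^2$, and (b) gives $\zeta_k^2\le H+48\log(1+y)+48|\zeta_k|$. In both cases

$$\zeta_k^2\le C\{H+\log(1+y)\},\qquad k\in\mathcal K. \tag{13}$$

*Suppose $q\in\mathcal K$.* Write $k=\hat k$ and $\zeta=\max(|\zeta_k|,|\zeta_q|)$. If $y\le8\zeta$, then (13) forces $y^2\le CH$ and $\zeta^2\le CH$, and (12) follows from (11).

Now let $y>8\zeta$. The inequality $x_k\ge x_q$ reads $y(1-\rho_k)\le\zeta_k-\zeta_q$. So $\rho_k\ge3/4$, and $\zeta_k^2\le CH$ by (b). Multiplying the inequality by $y$,

$$y^2(1-\rho_k)\le w(N_k-N_q)+y\zeta_k\big(1-\sqrt{S_k/S_q}\big).$$

As $\rho_k\ge3/4$,

$$\big|1-\sqrt{S_k/S_q}\big|\le2(1-\rho_k),\qquad w^2|S_k-S_q|\le4y^2(1-\rho_k).$$

With (c) and $|\zeta_k|<y/8$, this gives $y^2(1-\rho_k)\le H+\frac12y^2(1-\rho_k)$. Hence $y^2(1-\rho_k^2)\le4H$, and (12) follows.

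*Suppose $q\notin\mathcal K$.* First, $y\le z_q+H$. If $S_q>q$, this follows from $y=x_q-\zeta_q$. If $S_q\le q$, then $T_q\le(1-w)q$, so $y\le w\sqrt q\le|N_q|/\sqrt q$.

If $\mathcal K$ is empty, the left side of (12) is $y^2$. Otherwise write $k=\hat k$. By (11), the left side is at most $y^2$ if $|\zeta_k|\le y\rho_k$, and by (a) it is at most $y^2+H$ if $y\rho_k\le1/z_k$. In the remaining case $\zeta_k>y\rho_k>1/z_k$, because $x_k>0$. Therefore

$$2<z_k<2\zeta_k,\qquad1/\rho_k<2y\zeta_k .$$

Put $\lambda=\log(1/\rho_k)$. By (b), $\zeta_k\le\zeta_k^2\le H+24\lambda$. By (d), $y\le z_q+H\le C(H+\lambda)$. Thus $e^\lambda\le C(H+\lambda)^2$, which forces $\lambda\le CH$. So $\zeta_k^2\le CH$, and (12) is proved.

It remains to bound $J=E[y^21\{x_q\le z_q\}]$. Write $z=z_q\le C\sqrt{\ell_q}$ and $u=c\sqrt q$. The event $x_q\le z$ implies $S_q\le s:=q+z\sqrt q+z^2$, so

$$J\le w^2s\,P(S_q\le s).$$

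This is bounded for bounded $q$, so we may assume $z\le\sqrt q/2$, and hence $s\le2q$.

If $u\ge2z$, then $ES_q-s\ge cq/4$. Chebyshev's inequality gives $P(S_q\le s)\le32/(w^2q)$, so $J\le64$. If $u<2z$, then $w^2s\le u^2+Cz^3/\sqrt q$, and by (4),

$$P(S_q\le s)\le\Phi\big((z-u)/\sqrt2\big)+Cz^2/\sqrt q .$$

Since $z^4/\sqrt q\le C$, the first inequality of (10) follows. The others follow from the definition of $\Psi$ and from $z_q\le\sqrt2\,b_p$. ∎

**Proof of Proposition 4.1.** We use the blocking familiar from the law of the iterated logarithm (compare Darling and Erdős, 1956) and the method of mixtures (Robbins, 1970; de la Peña, Klass and Lai, 2004). It is enough to find a variable with bounded mean for each part, and then add them and $1+|N_q|/\sqrt q$.

For $\chi\sim\chi^2_1$,

$$Ee^{t(\chi-1)-t^2\chi}=e^{-t}(1-2t+2t^2)^{-1/2}\le1,\qquad t\ge0, \tag{14}$$

$$Ee^{-t(\chi-1)-t^2}=e^{t-t^2}(1+2t)^{-1/2}\le1,\qquad t\ge0, \tag{15}$$

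$$Ee^{-t(\chi-1)-3t^2\chi}=e^t(1+2t+6t^2)^{-1/2}\le1,\qquad0\le t\le1. \tag{16}$$

By Ville's inequality, the logarithm $G$ of the maximum of a nonnegative supermartingale started at one satisfies $P(G\ge x)\le e^{-x}$. We write $G$ for any variable of this kind.

(a) Fix $b\ge1$ and put $\tau_k=b/2+\sqrt{k+b^2/4}$. Then $N_k>b\sqrt{T_k}$ is equivalent to $T_k>\tau_k^2$. Suppose this holds for some $k\in[m,m(1+1/b)]$, where $m\ge1$ is real. With $t=b/(2\tau_m)\le1/2$,

$$tN_k-t^2T_k\ge tb\tau_k-t^2\tau_k^2=\frac{b^2}4\Big\{1-\Big(\frac{\tau_k}{\tau_m}-1\Big)^2\Big\}\ge\frac{b^2-1}4 .$$

By (14), the probability of this is at most $Ce^{-b^2/4}$. An interval $[m,2m]$ is covered by $\lceil b\rceil$ such intervals. So the maximum $Z_j$ of $N_k/\sqrt{T_k}$ over $2^j\le k<2^{j+1}$, $k\le p$, satisfies $P(Z_j>b)\le Cbe^{-b^2/4}$.

Let $a_j=z_{2^j}-1/z_{2^j}$. Integrating the tail, and using $a_j^2\ge z_{2^j}^2-2$ and (3),

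$$\sum_{2^j\le p}E\big[Z_j^21\{Z_j>a_j\}\big]\le C\sum_{2^j\le p}z_{2^j}^3e^{-z_{2^j}^2/4}\le\sum_{j\ge0}\frac C{(j+1)\log^{3/2}(j+2)}+\frac{C(1+\log p)}{\log(p+15)}\le C .$$

This proves (a), because $z_k-1/z_k$ is nondecreasing and a positive $\zeta_k$ is at most $N_k/\sqrt{T_k}$.

(b) By (14) and (15), $\exp\{tN_k-t^2(S_k+k)\}$ is a supermartingale for every real $t$. Integration against the density $\sqrt{m/\pi}\,e^{-mt^2}$ gives the supermartingale

$$\Big(1+\frac{S_k+k}m\Big)^{-1/2}\exp\Big\{\frac{N_k^2}{4(S_k+k+m)}\Big\}.$$

Average these over $m=2^jES_q$, $j\in\mathbb Z$, with weights $2^{-|j|}/3$. If $S_k>k$, the term with $m\le S_k<2m$ yields

$$\zeta_k^2/12\le G+C+|\log(S_k/ES_q)|\le G+C+|\log(T_q/q)|+2\log(1/\rho_k).$$

Since $E|\log(T_q/q)|\le C$, this proves (b).

(c) With $t=w/48$,

$$w(N_k-N_q)-w^2|S_k-S_q|/16\le48\{t(N_k-N_q)-3t^2|T_k-T_q|\}.$$

Apply Ville's inequality forwards from $q$ using (14), and backwards from $q$ using (16).

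(d) Only $k<q$ needs proof. Differentiating (3) with respect to $\log k$ shows that $z_q\le z_k+4\log(q/k)$. Also

$$q/k=\rho_k^{-2}\,(T_k/k)/(T_q/q).$$

Finally, (14) with $t=1/2$ gives $T_k/k\le2+4G$ for all $k$. These three facts prove (d). ∎

## 5 Lower Bound for Shrinkage Estimates

**Theorem 5.1.** *For all $n\le p$, every estimate $\hat\beta$ satisfies*

$$\sup_{q\le n,\ c>0}R(\hat\beta;q,c)\ge\Psi(b_n)-C .$$

*Consequently*

$$\inf_{\hat\beta}\ \sup_{q\le p,\ c>0}R(\hat\beta;q,c)=\Psi(b_p)+O(1),$$

*and Rule II attains this value up to an absolute constant.*

As in Gao, Han and Zhang (2020), we put $q$ on a geometric grid. To lose only a constant we let the ratio of the grid tend to one, and estimate the Bayes risk directly. The calculation reduces to a normal shift problem.

Take $n$ large, as we may. Let $b=b_n$, and let $\theta=b-t$ be the maximizer in the definition of $\Psi(b)$.

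**Proposition 5.1.** *Let $f_1,\dots,f_M$ be unit vectors, where $M\asymp\theta^2\log n$, and suppose that $\rho_{jl}=\langle f_j,f_l\rangle$ satisfies $0\le\rho_{jl}\le e^{-|j-l|/\theta^2}$. Let $J$ be uniform on $\{1,\dots,M\}$ and, given $J$, let $X\sim N(\theta f_J,I)$. Then every estimate satisfies*

$$E\|\hat f(X)-f_J\|^2\ge\Phi(t)-C/\theta^2 .$$

**Proof of Theorem 5.1.** Put $q_0=0$, $q_1=\lceil\sqrt n\rceil$ and $q_{j+1}=\lceil q_je^{2/\theta^2}\rceil$ for $j\ge1$. Let $M$ be the last index with $q_M\le n$. Then $M\asymp\theta^2\log n$, and $d_l=q_l-q_{l-1}\ge2\sqrt n/\theta^2$.

Let $f_j\in\mathbb R^M$ have coordinates $\sqrt{d_l/q_j}\,1\{l\le j\}$. These are unit vectors with $\rho_{jl}=\sqrt{q_j/q_l}$ for $j\le l$, so Proposition 5.1 applies to them.

Give equal prior probability to the pairs $(q_j,c_j)$, where $c_j=\theta\sqrt{2/q_j}$. Let $E_j$ denote expectation under the $j$th pair, and let $\mu_j$ be the corresponding $\beta^*$. The average regret is minimized by $\sum_l\pi_l\mu_l$, where the $\pi_l$ are the posterior probabilities. These depend only on the vector $U$ with coordinates

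$$U_l=(S_{q_l}-S_{q_{l-1}}-d_l)/\sqrt{2d_l}.$$

We have $c_j\le C\theta n^{-1/4}$ and $E_j|S_{q_l}/q_l-1|\le C\theta n^{-1/4}$. It follows that

$$E_j\big|\langle\mu_l,\mu_m\rangle-2\theta^2\rho_{lm}\big|\le C\theta^3n^{-1/4}.$$

Since $M^2\theta^3n^{-1/4}\to0$, uniformly in $j$,

$$E_j\Big\|\sum_l\pi_l\mu_l-\mu_j\Big\|^2=2\theta^2E_j\Big\|\sum_l\pi_l(U)f_l-f_j\Big\|^2+o(1). \tag{17}$$

Under the $j$th pair,

$$U_l=\theta(f_j)_l+(1+c_j1\{l\le j\})W_l,$$

where the $W_l$ are independent standardized $\chi^2_{d_l}$ variables. The total variation distance between $W_l$ and $N(0,1)$ is at most $Cd_l^{-1/2}$ (Sirazhdinov and Mamatov, 1962). That between $N(0,(1+c_j)^2)$ and $N(0,1)$ is at most $Cc_j$. So the law of $U$ is within $CM\theta n^{-1/4}$ of $N(\theta f_j,I)$.

The squared norm on the right of (17) is at most 4, so replacing the law of $U$ by this normal law changes (17) by $o(1)$. By Proposition 5.1 the average regret is at least $2\theta^2\Phi(t)-C=\Psi(b_n)-C$. The last assertion follows on taking $n=p$ and using Theorem 4.1. ∎

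**Proof of Proposition 5.1.** Put $X_l=\langle X,f_l\rangle$ and $L_l=\exp(\theta X_l-\theta^2/2)$. The Bayes risk is $1-M^{-1}\sum_jE_j\psi_j$, where $E_j$ is now expectation given $J=j$ and

$$\psi_j=\frac{\sum_l\rho_{jl}L_l}{\sum_lL_l}\in[0,1].$$

It suffices to show that $E_j\psi_j\le\Phi(-t)+C/\theta^2$. By (8) and the definition of $b_n$,

$$e^{\theta b-\theta^2/2}=e^{b^2/2}e^{-t^2/2}\asymp b^2\log n\asymp M. \tag{18}$$

We first bound the denominator of $\psi_j$. Let $X_l^0=X_l-\theta\rho_{jl}$, which is standard normal, and put

$$\tilde L_l=\exp(\theta X^0_l-\theta^2/2)\,1\{X_l^0\le\theta\}\le L_l .$$

Each $\tilde L_l$ has mean $1/2$ and variance at most $e^{\theta^2/2}$. By Gebelein (1941), functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$. So $\sum_l\tilde L_l$ has variance at most $CM\theta^2e^{\theta^2/2}$. Chebyshev's inequality and (18) give

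$$P_j\Big(\sum_lL_l<M/4\Big)\le C\theta^2e^{-\theta t}\le C/\theta^2 .$$

Also $P_j(X_j>b)=\Phi(-t)$ and $P_j(X_j<3\theta/4)\le16/\theta^2$. Outside these three events,

$$\psi_j\le\sqrt{\psi_j}\le2\sum_l\sqrt{\rho_{jl}L_l/M}\;1\{3\theta/4\le X_j\le b\}. \tag{19}$$

Given $X_j$, the variable $X_l$ is $N(\rho X_j,1-\rho^2)$, where $\rho=\rho_{jl}$. For $X_j\ge3\theta/4$, therefore,

$$E_j\big[\sqrt{L_l}\mid X_j\big]=\sqrt{L_j}\exp\Big\{-\frac{\theta(1-\rho)X_j}2+\frac{\theta^2(1-\rho^2)}8\Big\}\le\sqrt{L_j}\,e^{-\theta^2(1-\rho)/8}.$$

If $|j-l|\le\theta^2$, then $1-\rho_{jl}\ge|j-l|/(2\theta^2)$. Otherwise $1-\rho_{jl}\ge1/2$. Hence

$$\sum_l\sqrt{\rho_{jl}}\,e^{-\theta^2(1-\rho_{jl})/8}\le\sum_{i\in\mathbb Z}e^{-|i|/16}+C\theta^2e^{-\theta^2/16}\le C .$$

By (18), $L_j/M\le Ce^{\theta(X_j-b)}$. So the right side of (19) has expectation at most

$$C\int_0^\infty e^{-\theta s/2}\varphi(t-s)\,ds\le\frac{C\varphi(t)}{\theta/2-t}\le\frac C{\theta^2},$$

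where the last step uses (8). Adding the probabilities of the three excluded events completes the proof. ∎

**Remark 5.1.** Rule II also adapts to a small true dimension. By (9) and the middle bound in (10), its regret is at most

$$4\ell_q-4\sqrt{2\ell_q\log\ell_q}+o(\sqrt{\ell_q})$$

as $q\to\infty$, uniformly in $c$ and $p$. By Theorem 5.1, a rule that is told $q\le n$ cannot improve either of these two terms, evaluated at $n$, in the worst case.

## 6 Discussion

The two problems are hardest in different places. With least squares estimates, the difficult values of $c$ lie within order $q^{-1/2}$ of one, where the oracle jumps from the empty model to the true one. There AIC often chooses an intermediate dimension, while Rule I chooses between the two ends. With shrinkage estimates nothing special happens at $c=1$. The difficult values are near $2\sqrt{\ell_q/q}$, where the true model is barely distinguishable from a chance fluctuation at another dimension. For each fixed $c$, both rules have bounded regret.

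The bounds also give the ratio optimality of [14] when $c$ varies with $q$. For either rule, the ratio of posterior risk to oracle risk tends to one in mean whenever $qw\to\infty$, however fast $p$ grows. Both oracles have risk at least $qw$. The regret of Rule I is at most $C$ for $c\le3/4$ and at most $C\sqrt q$ otherwise. That of Rule II is at most $\min(qc^2,C\ell_q)+C$, which is $o(qw)$ both when $c\to0$ and when $c$ stays away from zero.

We have kept the normal prior and the known error variance of [14], and we make no claim that the constants survive without them. The bounded remainders have not been evaluated numerically. Since $\log\log p$ grows very slowly, the remainder in Theorem 5.1 may be comparable to the main term at practical values of $p$.
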